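# THE HYBRID HALF-SPACE IN HALPERN'S ITERATION: SHARP THRESHOLDS FOR NONINCREASING PARAMETERS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Shi and Zhu projects each Halpern point, instead of the anchor, onto the half-space $Q_n$ of the hybrid method. We determine how fast nonincreasing Halpern parameters $\alpha_n$ may tend to zero when this device is applied to nonexpansive self-mappings of a Hilbert space that have fixed points. Convergence for every such mapping forces $\liminf n^{2/3}\alpha_n\ge(2/3)^{2/3}$, and a sequence attaining this constant gives strong convergence to the nearest fixed point. The same threshold governs whether the classical Halpern iterates can get farther from the anchor than the fixed point set is. The requirement that $Q_n$ always contain the fixed points has a different sharp threshold, $\liminf n^{1/2}\alpha_n\ge1$. For the original pseudomonotone extragradient algorithm with a constant step size, every null sequence $\{\alpha_n\}$ admits a planar counterexample.

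**Keywords.** Equilibrium problem; Halpern iteration; Hybrid method; Nonexpansive mapping; Sharp control conditions.

**2020 Mathematics Subject Classification.** 47H09, 47J26, 65K15.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $S:H\to H$ be a nonexpansive mapping whose fixed point set $Fix(S)$ is nonempty. Given an anchor $x_0\in H$ and $\{\alpha_n\}\subset(0,1)$, Halpern [1] considered the iteration

$$u_0=x_0,\qquad u_{n+1}=\alpha_nx_0+(1-\alpha_n)Su_n,\quad n\ge0.\tag{1.1}$$

Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Lions [2] obtained strong convergence to $P_{Fix(S)}x_0$ when $(\alpha_n-\alpha_{n+1})/\alpha_{n+1}^2\to0$. Wittmann [3] obtained it when $\{\alpha_n\}$ has bounded variation, which covers all nonincreasing sequences. Much recent work concerns the residual $\|u_n-Su_n\|$, for which parameters of order $1/n$ are the standard choice; see [4, 5, 6].

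A second route to strong convergence is the hybrid method, which goes back to Haugazeau [7]; see also [8, 9]. It has the form

$$x_{n+1}=P_{C_n\cap Q_n}x_0,\qquad Q_n=\{z:\langle x_n-z,x_0-x_n\rangle\ge0\},$$

where $C_n$ is a closed convex set containing the solutions. Martinez-Yanes and Xu [10] used a Halpern point to define $C_n$. In these methods the projected point is the anchor, and this is why $Q_n$ contains the solutions.

Shi and Zhu [11] combined the two ideas in another way. To find a common solution of a pseudomonotone equilibrium problem and a fixed point problem of a nonexpansive mapping $T:C\to C$, they proposed an algorithm which in a Hilbert space reads

$$x_{n+1}=P_{C_n\cap Q_n}\big(\alpha_nx_0+(1-\alpha_n)z_n\big).\tag{1.2}$$

Here $z_n$ comes from an extragradient step at $x_n$, and $C_n$ is the closed convex hull of a set of approximate fixed points of $T$. Their Theorem 3.1 asserts strong convergence whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The first inequality in [11, (3.2)] needs the solutions to lie in $Q_n$. Since the projected point is no longer the anchor, this is not automatic, and Section 4 shows that the assertion fails.

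This leaves a natural question: *what does the hybrid half-space do to Halpern's iteration?* To isolate it, we study

$$x_{n+1}=P_{Q_n}\big(\alpha_nx_0+(1-\alpha_n)Sx_n\big),\quad n\ge0.\tag{1.3}$$

The projection prevents $\|x_n-x_0\|$ from decreasing. We say that a sequence *overshoots* if one of its terms is farther from $x_0$ than $P_{Fix(S)}x_0$ is. In (1.3) an overshoot can never be corrected. The implicit curve $u=\alpha x_0+(1-\alpha)Su$ of Browder [12] and Halpern [1] never overshoots, so one may hope that (1.3) works when $\alpha_n$ decreases slowly enough.

We find the exact speed. For nonincreasing null sequences, each property below, when required for all $H$, $S$ and $x_0$, forces the bound beside it. Each bound is attained by a sequence that has the property.

| Property | Sharp bound |
|---|---|
| (1.3) converges strongly to $P_{Fix(S)}x_0$ | $\liminf n^{2/3}\alpha_n\ge(2/3)^{2/3}$ |
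| (1.1) does not overshoot | $\liminf n^{2/3}\alpha_n\ge(2/3)^{2/3}$ |
| $Fix(S)\subset Q_n$ for all $n$ in (1.3) | $\liminf n^{1/2}\alpha_n\ge1$ |

For example, let $\alpha_n=16/(16+(n+1)^s)$ with $s>0$. Then (1.3) always converges to the nearest fixed point if and only if $s\le2/3$, and the inclusion always holds if and only if $s\le1/2$. So for $1/2<s\le2/3$ the method converges although its half-spaces can cut off solutions, a situation to which the arguments of [7, 8, 9, 10] do not apply.

We have not found either threshold in the literature. Our estimate of consecutive differences starts from the familiar one in [3]. The main new steps are the control of long runs of active projections (Lemma 3.2) and an extremal mapping that changes from a translation into a rotation (Lemmas 2.4 and 3.4).

## 2. Preliminaries

A *control sequence* is a nonincreasing sequence $\{\alpha_n\}_{n\ge0}\subset(0,1)$ with limit $0$. We write

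$$\beta_n=1-\alpha_n,\qquad a_n=\alpha_n/\beta_n,\qquad\text{so that}\quad\beta_n(1+a_n)=1.$$

The Euclidean plane is identified with $\mathbb C$.

**Lemma 2.1.** [13] *Let $S:H\to H$ be nonexpansive. Then $Fix(S)$ is closed and convex. If $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $y\in Fix(S)$.*

**Lemma 2.2.** *Let $x,y,z\in H$ and $a>0$, and put $D=\|z-(1+a)y\|^2-\|z-x\|^2$. Then*

(a) $D\ge a^2\|y\|^2-(1+a^{-1})\|y-x\|^2-a(\|z\|^2-\|y\|^2)$;

(b) $2(1+a)\langle y,z-y\rangle=2\langle x,z-x\rangle+\|x\|^2-(1-a^2)\|y\|^2-D$.

*Proof.* Expand the squares. The two sides of (b) agree, and the left side of (a) exceeds the right side by $a\|z-y-a^{-1}(y-x)\|^2$. □

The next sequence is Halpern's iteration for the translation $x\mapsto x+1$.

**Lemma 2.3.** *For a control sequence, let $\mu_0=0$, $\mu_{n+1}=\beta_n(\mu_n+1)$, and $d_n=\mu_{n+1}-\mu_n$. Then $d_n>0$, $\alpha_n<1/(\mu_n+1)$, and $\mu_n\to\infty$. If $\limsup d_n\sqrt{\mu_n}\le1$, then $\alpha_n\mu_n\to1$ and $\liminf n^{2/3}\alpha_n\ge(2/3)^{2/3}$.*

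*Proof.* We have $d_0=\beta_0$ and $d_{n+1}=\beta_{n+1}d_n+(\alpha_n-\alpha_{n+1})(\mu_n+1)$, so $d_n>0$. Also $d_n=1-\alpha_n(\mu_n+1)$, which gives the bound on $\alpha_n$. If $\{\mu_n\}$ were bounded, the same formula would give $d_n\to1$, a contradiction.

Under the last hypothesis $d_n\to0$, and hence $\alpha_n\mu_n\to1$. Moreover,
$$\mu_{n+1}^{3/2}-\mu_n^{3/2}\le\tfrac32d_n\sqrt{\mu_{n+1}}\le\tfrac32+o(1).$$
Summation gives $\limsup n^{-2/3}\mu_n\le(3/2)^{2/3}$. □

**Lemma 2.4.** *Let $\mu>0$ and $0<\varphi\le\pi/2$. Define $S:\mathbb C\to\mathbb C$ by*

$$S(\mu+te^{i\psi})=\mu+1+te^{i\min\{|\psi|+\varphi,\ \pi\}},\qquad t\ge0,\ |\psi|\le\pi.$$

*Then $S$ is nonexpansive, and $Sx=x+1$ for real $x\le\mu$. If $x-\mu$ lies in the closed first quadrant, then $Sx=\mu+1+e^{i\varphi}(x-\mu)$. The only fixed point is*

$$p=\mu+\tfrac12+i\tau,\qquad\tau=\tfrac12\cot(\varphi/2).$$

*Proof.* The mapping $e^{i\psi}\mapsto e^{i\min\{|\psi|+\varphi,\pi\}}$ does not increase arc distances, and $t$ is preserved. So $S$ is nonexpansive by the law of cosines. The two formulas follow from the definition.

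At a fixed point we must have $t>0$, and we may take $0\le\psi\le\pi$. If $\psi>\pi-\varphi$, then $te^{i\psi}=1-t$, which forces $\psi=\pi$ and $0=1$. Hence $\psi\le\pi-\varphi$ and $te^{i\psi}=(1-e^{i\varphi})^{-1}=\frac12+i\tau$. This point lies in the first quadrant, so $p$ is fixed. □

## 3. Main Results

Throughout this section, $\{\alpha_n\}$ is a control sequence. Our sufficient conditions involve two auxiliary sequences $\{\theta_n\}\subset(0,\infty)$ and $\{\eta_n\}\subset(0,\frac12)$. The number $\theta_n$ will bound the relative length of a step.

(B0) $\theta_0\ge1$.

(B1) $(1+a_{n+1})\theta_{n+1}\ge\theta_n+a_n-a_{n+1}$.

(B2) $\{\eta_n\alpha_n\}$ is nonincreasing, and $\theta_{n+1}\ge(1-\eta_n\alpha_n)\theta_n$.

(B3) $\theta_n^2\big(a_n^{-1}+2+(1+a_n)/\eta_n\big)\le(1-2\eta_n)a_n^2$.

For the inclusion $Fix(S)\subset Q_n$ we also use

(B4) $\theta_n\big(1+1/(\eta_n\alpha_n)\big)\le a_n$.

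Explicit sequences satisfying these conditions are given in Corollary 3.1.

In all proofs we translate so that $x_0=0$. Then $Q_n=\{z:\langle z-x_n,x_n\rangle\ge0\}$ and $x_{n+1}=P_{Q_n}(\beta_nSx_n)$, and $\{\|x_n\|\}$ is nondecreasing. If $S0=0$, all iterates vanish. We therefore assume $S0\ne0$, so that $x_n\neq0$ for $n\ge1$.

Call $n$ *free* if $\beta_nSx_n\in Q_n$, and *blocked* otherwise. The index $0$ is free, and $Sx_n=(1+a_n)x_{n+1}$ at each free index. Put

$$r_n=\begin{cases}a_n,&n\text{ free},\\ \langle Sx_n-x_n,x_n\rangle/\|x_n\|^2,&n\text{ blocked},\end{cases}$$

$$w_n=Sx_n-(1+r_n)x_n,\qquad\zeta_{n+1}=Sx_{n+1}-(1+r_n)x_{n+1}.$$

The formula for the projection onto a half-space gives

$$x_{n+1}=x_n+\beta_nw_n,\qquad r_n\le a_n,\qquad\langle w_n,x_n\rangle\ge0,\tag{3.1}$$

with $\langle w_n,x_n\rangle=0$ if $n$ is blocked. In particular, $1-\beta_nr_n\ge\beta_n>0$.

**Lemma 3.1.** *The following statements hold.*

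(a) $\|\zeta_{n+1}\|\le(1-\beta_nr_n)\|w_n\|$.

(b) *If $n$ is blocked, then $\|\zeta_n\|^2=\|w_n\|^2+(r_n-r_{n-1})^2\|x_n\|^2$.*

(c) *If $n\ge1$ is free, then $\|w_n\|\le\|\zeta_n\|+(a_{n-1}-a_n)\|x_n\|$.*

(d) *Let $q\in H$ and $G_j=2\langle x_j,Sq-x_j\rangle$. If $n$ is blocked, then*
$$G_{n+1}\ge(1-\beta_nr_n)G_n+\beta_n\big[\|x_n-Sq\|^2-\|x_n-q\|^2+r_n^2\|x_n\|^2-\|w_n\|^2\big].$$

*Proof.* By (3.1), $\zeta_{n+1}=Sx_{n+1}-Sx_n+\beta_n(a_n-r_n)w_n$. Since $\|Sx_{n+1}-Sx_n\|\le\beta_n\|w_n\|$, we obtain (a).

Next, $\zeta_n=w_n+(r_n-r_{n-1})x_n$, which gives (b) by orthogonality. Let $n$ be free. If $r_{n-1}\le a_n$, this formula and (3.1) give $\|\zeta_n\|\ge\|w_n\|$. Otherwise $0<r_{n-1}-a_n\le a_{n-1}-a_n$, and the triangle inequality applies. This proves (c).

For (d), expand $\|x_n-q\|^2\ge\|(x_n-Sq)+r_nx_n+w_n\|^2$ and use $w_n\perp x_n$. This yields
$$2\langle w_n,Sq\rangle\ge\|x_n-Sq\|^2-\|x_n-q\|^2+r_n^2\|x_n\|^2+\|w_n\|^2-r_nG_n.$$
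Insert this into $G_{n+1}=G_n+2\beta_n\langle w_n,Sq\rangle-2\beta_n^2\|w_n\|^2$, and note that $1-2\beta_n\ge-1$. □

During a run of blocked indices we have no a priori sign for $r_n$, so (a) alone does not show that the steps shrink. However, the same factor $1-\beta_nr_n$ occurs in (d). We exploit this by following the quotient $\|\zeta_n\|/G_n$, with $q$ the iterate at the last free index.

**Lemma 3.2.** *Assume (B3). Let $m$ be free, and suppose that $\|x_{m+1}-x_m\|\le\theta_m\|x_{m+1}\|$. Then there is a next free index $k>m$, and for $m<j\le k$:*

(a) $\|\zeta_j\|\le\theta_m(1-\eta_m\alpha_m)^{j-m-1}\|x_j\|$;

(b) $\|x_j-x_{m+1}\|^2\le2\alpha_m\|x_j\|^2$;

(c) $r_j\ge a_m-\theta_m/(\eta_m\alpha_m)$, *provided that* $j<k$.

*Proof.* Write $a,\alpha,\theta,\eta$ for the values at $m$, and put $y=x_{m+1}$. Let $k$ be the next free index, with $k=\infty$ allowed for now. For $j>m$ define
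$$G_j=2\langle x_j,(1+a)y-x_j\rangle,\qquad\pi_j=\prod_{l=m+1}^{j-1}(1-\eta a\beta_l).$$
Since $\|y\|\le\|x_j\|$, we have
$$G_j\le2\|x_j\|\big((1+a)\|y\|-\|x_j\|\big)\le2a\|x_j\|\|y\|.\tag{3.2}$$
We prove by induction that, for $m<j\le k$, all factors of $\pi_j$ are positive and
$$G_j>0,\qquad\|\zeta_j\|\le\frac{\theta\pi_jG_j}{2a\|y\|}.\tag{3.3}$$
For $j=m+1$ we have $G_j=2a\|y\|^2$, and Lemma 3.1(a) gives $\|\zeta_j\|\le\|y-x_m\|\le\theta\|y\|$.

Suppose that the claim holds up to $n$, where $m<n<k$. By (3.2), (3.3) and Lemma 3.1(b),
$$\|w_j\|\le\theta\pi_j\|x_j\|,\qquad|r_j-r_{j-1}|\le\theta\pi_j\qquad(m<j\le n).$$
As $a\beta_l\ge\alpha$ for $l\ge m$, we also have $\pi_j\le(1-\eta\alpha)^{j-m-1}$. Summing from $r_m=a$, we get
$$r_n\ge a-\theta/(\eta\alpha).\tag{3.4}$$

We next check that $\eta a\beta_n<1$. This is clear if $\eta a\le1$. If $\eta a>1$, then (B3) gives $\theta^2\le(1-2\eta)\eta a\le(1-\eta)^2\eta^2a^2$. Thus $\theta/(\eta\alpha)\le(1-\eta)(1+a)$, and (3.4) yields
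$$1/\beta_n\ge1+r_n\ge\eta(1+a)>\eta a.$$

So $\pi_{n+1}>0$. The identity $\eta a\beta_j\pi_j=\pi_j-\pi_{j+1}$ now gives $\sum_{j=m+1}^n\beta_j\pi_j\le1/(\eta a)$. Put $X=\|x_{n+1}\|$ and $\varepsilon=\theta^2/(\eta a)$, and note that $\varepsilon<1$ by (B3). Since blocked steps are orthogonal to the current iterate,
$$X^2-\|y\|^2=\sum_{j=m+1}^n\beta_j^2\|w_j\|^2\le\varepsilon X^2.\tag{3.5}$$
Apply Lemma 3.1(d) with $q=x_m$, so that $Sq=(1+a)y$. By Lemma 2.2(a), (3.5) and (B3), the bracket there is at least
$$\big[a^2(1-\varepsilon)-(1+a^{-1})\theta^2-a\varepsilon-\theta^2\big]X^2=\Big[a^2-\theta^2\Big(\frac1a+2+\frac{1+a}\eta\Big)\Big]X^2\ge2\eta a^2X^2.$$
Therefore
$$G_{n+1}\ge(1-\beta_nr_n)G_n+2\eta a^2\beta_nX^2>0.\tag{3.6}$$
Since $G_{n+1}\le2aX^2$ by (3.2), it follows that
$$(1-\beta_nr_n)G_n\le(1-\eta a\beta_n)G_{n+1}.$$
Lemma 3.1(a) and (b) give $\|\zeta_{n+1}\|\le(1-\beta_nr_n)\|\zeta_n\|$. These two inequalities prove (3.3) for $n+1$.

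If $k=\infty$, then $\{x_n\}$ and $\{G_n\}$ are bounded by (3.5). But (3.6) gives
$$G_{n+1}-G_n\ge\beta_n(2\eta a^2\|y\|^2-a_nG_n)\to2\eta a^2\|y\|^2>0,$$
a contradiction. Hence $k$ is finite.

Statement (a) follows from (3.2) and (3.3), and (c) is (3.4). Finally, $G_j>0$ means that $\langle x_j,y\rangle>(1-\alpha)\|x_j\|^2$. Together with $\|y\|\le\|x_j\|$, this gives (b). □

We can now prove the convergence theorem.

**Theorem 3.1.** *Let the control sequence satisfy (B0)–(B3), and let $S:H\to H$ be nonexpansive with $Fix(S)\ne\emptyset$. Then (1.3) converges strongly to $P_{Fix(S)}x_0$, and neither (1.1) nor (1.3) overshoots. If (B4) also holds, then $Fix(S)\subset Q_n$ for all $n$.*

*Proof.* We first show that
$$\|x_{m+1}-x_m\|\le\theta_m\|x_{m+1}\|\quad\text{for every free }m.\tag{3.7}$$
For $m=0$ this follows from (B0). Suppose that it holds at $m$, and let $k$ be the next free index. Lemma 3.2(a) and (B2) give $\|\zeta_k\|\le\theta_{k-1}\|x_k\|$. By Lemma 3.1(c) and (B1),
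$$\|x_{k+1}-x_k\|\le\beta_k(\theta_{k-1}+a_{k-1}-a_k)\|x_k\|\le\theta_k\|x_{k+1}\|.$$
So (3.7) holds, and there are infinitely many free indices.

Let $\bar x=P_{Fix(S)}0$, and let $m$ be free. In Lemma 2.2(a) take $x=x_m$, $y=x_{m+1}$, $z=\bar x$ and $a=a_m$. Then $D\le0$, so (3.7) and (B3) give
$$a_m\big(\|\bar x\|^2-\|x_{m+1}\|^2\big)\ge\big(a_m^2-(1+a_m^{-1})\theta_m^2\big)\|x_{m+1}\|^2\ge0.\tag{3.8}$$
The norms are nondecreasing, so $\|x_n\|\le\|\bar x\|$ for all $n$.

Since $\theta_m^2\le a_m^3$, along the free indices we have
$$\|Sx_{m+1}-x_{m+1}\|\le\|x_{m+1}-x_m\|+a_m\|x_{m+1}\|\le(\theta_m+a_m)\|\bar x\|\to0.$$
By Lemma 2.1, each weak cluster point of these $x_{m+1}$ is a fixed point of norm at most $\|\bar x\|$, and so equals $\bar x$. Weak convergence and the bound on the norms give $x_{m+1}\to\bar x$ along the free indices. Lemma 3.2(b) extends this to the whole sequence.

For (1.1), put $M_n=\max_{j\le n}\|u_j\|$. We have
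$$(1+a_{n+1})(u_{n+2}-u_{n+1})=Su_{n+1}-Su_n+(a_n-a_{n+1})u_{n+1}.$$
By induction, (B0) and (B1) give $\|u_{n+1}-u_n\|\le\theta_nM_{n+1}$. If $u_{m+1}$ were the first term of norm greater than $\|\bar x\|$, then $M_{m+1}=\|u_{m+1}\|$. The computation (3.8) would then apply to $u_{m+1}$ and give a contradiction.

Finally, assume (B4). Let $p\in Fix(S)$ and $g_n=\langle x_n,p-x_n\rangle$. We must show that $g_n\ge0$. We have $g_0=0$; suppose that $g_n\ge0$.

*Case 1: $n$ is free.* Condition (B4) implies $2\theta_n\le a_n^2$. By (3.7),
$$\|x_{n+1}\|^2-\|x_n\|^2\le2\theta_n\|x_{n+1}\|^2\le a_n^2\|x_{n+1}\|^2.$$
Lemma 2.2(b) with $z=p$ now gives $(1+a_n)g_{n+1}\ge g_n\ge0$.

*Case 2: $n$ is blocked.* Let $m$ be the preceding free index. Lemma 3.2, (B4) and Lemma 3.1(b) give $r_n\|x_n\|\ge\theta_m\|x_n\|\ge\|w_n\|$. Lemma 3.1(d) with $q=p$ then gives $g_{n+1}\ge(1-\beta_nr_n)g_n\ge0$. □

The next lemma reduces the construction of suitable sequences to their tails.

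**Lemma 3.3.** *Suppose that $\alpha_n\to0$, and that from some index on $\{\alpha_n\}$ is nonincreasing and (B1)–(B3) hold. Then a finite initial segment can be replaced by another one, possibly longer, so as to obtain a control sequence satisfying (B0)–(B3) at all indices. The same is true with (B4) added.*

*Proof.* Choose $N$ so large that the conditions hold for $n\ge N$ and $\theta_N<1$. In the new segment keep $\eta=\eta_N$. Conditions (B3) and (B4) persist when $a$ increases or $\theta$ decreases, and they hold for $\theta=1$ and some large $a=A\ge a_N$.

First keep $a=A$ and lower $\theta$ from $1$ to $\theta_N$ by finitely many factors in $[1-\eta\alpha,1]$. Condition (B1) holds because $1-\eta\alpha\ge1/(1+A)$. Then keep $\theta=\theta_N$ and lower $a$ from $A$ to $a_N$ by finitely many decrements of size at most $a_N\theta_N$. Again (B1) holds, and (B2) holds in both stages. Continue with the original terms of index $n\ge N$. □

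We turn to necessity. The numbers $\mu_n$ and $d_n$ are those of Lemma 2.3.

**Lemma 3.4.** *If $\limsup d_n\sqrt{\mu_n}>1$, then there are a nonexpansive $S:\mathbb C\to\mathbb C$ with a unique fixed point $p$ and an index $N$ such that, for $x_0=0$, we have $x_N=u_N$ and $|x_N|>|p|$.*

*Proof.* Fix $\kappa>1$ such that $d_m\sqrt{\mu_m}\ge\kappa$ for infinitely many $m$. For such an $m$, put
$$\mu=\mu_m,\qquad M=\lceil\tfrac\pi2\sqrt\mu\,\rceil,\qquad\varphi=\pi/(2M),$$
and take $S$, $p$ and $\tau$ from Lemma 2.4. Then $u_n=\mu_n$ for $n\le m+1$.

For $0\le k\le M$, let $\Sigma_k$ be the convex cone $\{te^{i\psi}:t\ge0,\ 0\le\psi\le k\varphi\}$, and let $v_k=u_{m+k+1}-u_{m+k}$. We claim that
$$v_k\in\beta_m^kd_me^{ik\varphi}+\Sigma_k\qquad(0\le k\le M).\tag{3.9}$$
This is clear for $k=0$. If it holds up to $k<M$, then $u_{m+k}-\mu$ and $u_{m+k+1}-\mu$ lie in $\Sigma_k$. So $S$ acts on both iterates by the rotation formula, $Su_{m+k}\in\Sigma_{k+1}$, and
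$$v_{k+1}=\beta_{m+k+1}e^{i\varphi}v_k+(\alpha_{m+k}-\alpha_{m+k+1})Su_{m+k}.$$
Since $\{\alpha_n\}$ is nonincreasing, (3.9) follows for $k+1$.

Put $N=m+M+1$. For $n<N$, both $u_n$ and $u_{n+1}-u_n$ lie in the closed first quadrant, so their inner product is nonnegative. By induction these indices are free, and $x_n=u_n$ for $n\le N$. From (3.9),
$$|x_N|-\mu\ge\beta_m^Md_m\sum_{k=0}^M\cos k\varphi=\beta_m^Md_m\big(\tau+\tfrac12\big).$$
On the other hand,
$$|p|-\mu\le\frac12+\frac{\tau^2}{2\mu}.$$
As $m\to\infty$, we have $\tau/\sqrt\mu\to1$, and $\beta_m^M\to1$ because $\alpha_m<1/\mu$. So the first bound is at least $\kappa-o(1)$, while the second tends to $1$. Any sufficiently large $m$ of our choice works. □

**Theorem 3.2.** (a) *Let $\{\alpha_n\}$ be a control sequence with $\liminf n^{2/3}\alpha_n<(2/3)^{2/3}$. Then there is a nonexpansive mapping of the plane with a unique fixed point $p$ such that, for $x_0=0$, (1.1) overshoots and (1.3) satisfies $\liminf|x_n-p|>0$.*

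(b) *There is a control sequence with $n^{2/3}\alpha_n\to(2/3)^{2/3}$ such that, for every $H$, every nonexpansive $S:H\to H$ with a fixed point and every $x_0$, (1.1) does not overshoot and (1.3) converges strongly to $P_{Fix(S)}x_0$.*

*Proof.* (a) By Lemma 2.3, the hypothesis of Lemma 3.4 holds. For $n\ge N$ we have $|x_n|\ge|x_N|>|p|$.

(b) Let $s=2/3$ and $c=(2/3)^{2/3}$. For large $n$, put
$$e_n=n^{-1/9},\qquad a_n=cn^{-s}(1+e_n),\qquad\theta_n=\frac sn(1+e_n),\tag{3.10}$$
and $\eta_n=n^{-1/6}$. Condition (B1) can be written as
$$\theta_{n+1}\ge\frac{\theta_n-\theta_{n+1}}{a_{n+1}}+\frac{a_n}{a_{n+1}}-1.\tag{3.11}$$
The left side is $s/n+se_n/n+O(n^{-2})$. The right side is at most $s/n+e_n/(9n)+O(n^{-4/3})$. So (B1) holds eventually.

Condition (B2) holds eventually because $1-\theta_{n+1}/\theta_n=O(1/n)$, while $\eta_n\alpha_n$ decreases and $n\eta_n\alpha_n\to\infty$. Since $\theta_n^2/a_n^3=1/(1+e_n)$, condition (B3) takes the form
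$$\frac{1+O(n^{-1/2})}{1+n^{-1/9}}\le1-2n^{-1/6},$$
which also holds eventually. Apply Lemma 3.3 and Theorem 3.1. A fixed shift of the index does not change $\lim n^{2/3}\alpha_n$. □

**Theorem 3.3.** (a) *Let $\{\alpha_n\}$ be a control sequence. If $Fix(S)\subset Q_n$ in (1.3) for all $n$, all $x_0$ and all nonexpansive mappings $S$ of the plane, then $\liminf n^{1/2}\alpha_n\ge1$.*

(b) *There is a control sequence with $n^{1/2}\alpha_n\to1$ for which these inclusions hold in every Hilbert space.*

*Proof.* (a) With $x_0=0$, the inclusion $p\in Q_n$ implies $|x_n|\le|p|$. Hence Lemmas 3.4 and 2.3 give $\alpha_n\mu_n\to1$. It suffices to prove that $\mu_n\le\sqrt n$.

Take $Sx=1+e^{i\varphi}x$, whose fixed point is $p=(1-e^{i\varphi})^{-1}$, and let $\varphi\downarrow0$. Then $u_n\to\mu_n$, and $\langle u_{n+1}-u_n,u_n\rangle\to d_n\mu_n>0$ for each $n\ge1$. So any given finite set of indices is free when $\varphi$ is small.

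As $S$ is an isometry, Lemma 2.2(b) with $z=p$ holds with $D=0$ at these indices. By induction, $\langle x_n,p-x_n\rangle$ has a limit $\gamma_n\ge0$ as $\varphi\downarrow0$, where $\gamma_0=0$ and
$$2(1+a_n)\gamma_{n+1}=2\gamma_n+\mu_n^2-(1-a_n^2)\mu_{n+1}^2.$$
Put $b_0=0$ and $b_n=\mu_n+\gamma_n/\mu_n$ for $n\ge1$, so that $b_n\ge\mu_n$. Using $(1+a_n)\mu_{n+1}=\mu_n+1$, the recursion becomes $(\mu_n+1)b_{n+1}=\mu_nb_n+\mu_n+\frac12$. Thus
$$b_{n+1}=b_n+1-\frac{b_n+1/2}{\mu_n+1}\le b_n+\frac1{2(b_n+1)}.$$
It follows that $b_{n+1}^2\le b_n^2+1$, and so $\mu_n\le b_n\le\sqrt n$.

(b) Use (3.10) with $s=1/2$ and $c=1$, and take $\eta_n=\frac12-n^{-1/6}$. Then (B1) and (B2) hold eventually, as before. Here $\eta_n\alpha_n$ eventually decreases because $\eta_{n+1}/\eta_n=1+O(n^{-7/6})$. Condition (B3) holds eventually because $\theta_n^2/a_n^3=O(n^{-1/2})$ and $1-2\eta_n=2n^{-1/6}$. Finally,
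$$\frac{\eta_n\alpha_na_n}{1+\eta_n\alpha_n}=\theta_n(1+e_n)\big(1-O(n^{-1/6})\big)\ge\theta_n$$
for large $n$, which is (B4). Apply Lemma 3.3 and Theorem 3.1. □

**Corollary 3.1.** *Let $K\ge16$, $s>0$ and $\alpha_n=K/(K+(n+1)^s)$. Consider all Hilbert spaces $H$, all nonexpansive $S:H\to H$ with a fixed point, and all anchors.*

(a) *The iteration (1.3) always converges strongly to $P_{Fix(S)}x_0$ if and only if $s\le2/3$.*

(b) *The inclusions $Fix(S)\subset Q_n$ always hold if and only if $s\le1/2$.*

*Proof.* Necessity follows from Theorems 3.2 and 3.3. Let $s\le2/3$, and take $\eta_n=1/4$ and $\theta_n=4/(n+4)$. Here $a_n=K(n+1)^{-s}$.

Condition (B0) is clear, and (B2) follows from $\alpha_n\ge4/(n+5)$. Inequality (3.11) holds because
$$\frac{a_n}{a_{n+1}}-1\le\frac2{3(n+1)}\le\frac56\theta_{n+1},\qquad\frac{\theta_n-\theta_{n+1}}{a_{n+1}}=\frac{\theta_{n+1}}{(n+4)a_{n+1}}\le\frac16\theta_{n+1}.$$
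Put $t=n+1$. Since $t^{4/3}\le(t^2+2t)/3$ and $t^{2/3}\le(2t+1)/3$,
$$2\theta_n^2\big(a_n^{-3}+6a_n^{-2}+4a_n^{-1}\big)\le\frac{t^2/128+\frac34t^{4/3}+8t^{2/3}}{(t+3)^2}\le1,$$
which is (B3). If $s\le1/2$, then
$$\theta_n(5a_n^{-1}+4a_n^{-2})\le\frac{\frac54\sqrt t+t/16}{t+3}\le1,$$
which is (B4). Theorem 3.1 completes the proof. □

**Remark 3.1.** There is also a sufficient condition of Lions type. Suppose that a control sequence satisfies
$$\limsup_{n\to\infty}(\alpha_n-\alpha_{n+1})/\alpha_n^{5/2}<\kappa<1.$$
Take $\theta_n=\kappa a_n^{3/2}$ and a constant $\eta>0$ with $\kappa^2<1-2\eta$. Then $a_{n+1}/a_n=1-O(a_n^{3/2})$ and $\theta_n-\theta_{n+1}=O(a_n^3)$, so (B1)–(B3) hold eventually. Hence Theorem 3.1 applies after the initial segment is replaced as in Lemma 3.3.

**Remark 3.2.** Theorem 3.1 applies to common solutions of monotone equilibrium problems and fixed point problems. Let $C\subset H$ be nonempty, closed and convex, and let $T:C\to C$ be nonexpansive. Let $f:C\times C\to\mathbb R$ be monotone with $f(x,x)=0$, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Its resolvent $R:H\to C$ is firmly nonexpansive, and $Fix(R)$ is the solution set $EP(f,C)$ [14].

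Suppose that $p\in\Omega=Fix(T)\cap EP(f,C)$. If $x=TRx$, then
$$\|x-p\|^2\le\|Rx-p\|^2\le\|x-p\|^2-\|x-Rx\|^2,$$
so $x\in\Omega$. Thus $Fix(TR)=\Omega$. Under (B0)–(B3), the iteration (1.3) with $S=TR$ converges strongly to $P_\Omega x_0$.

## 4. Examples

We return to Algorithm 1 of [11], with indices starting at $0$. Take $C=\mathbb C$, $T=I$, $x_0=0$, a constant step size $\lambda$, and $f(x,y)=\langle Ax,y-x\rangle$, where $A$ is pseudomonotone and $L$-Lipschitz. Then $f$ satisfies conditions (A0)–(A4) of [11] with $c_1=c_2=L/2$, and the step size restriction is $\lambda L<1$. Since $C_n=\mathbb C$, the algorithm is (1.3) with $S$ replaced by
$$Zx=x-\lambda A(x-\lambda Ax).$$

**Example 4.1.** Let $Ax=i(x-1)$, $\lambda=1/2$ and $\alpha_n=1/(n+2)$. The operator $A$ is monotone, and the only solution is $1$. We have $Zx=1+\omega(x-1)$ with $\omega=\frac34-\frac i2$. The unprojected iterates are $u_n=1-\frac1{n+1}\sum_{k=0}^n\omega^k$. To four decimals:

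| $n$ | $u_n$ | $\lvert u_n\rvert^2$ | $\langle u_{n+1}-u_n,u_n\rangle$ |
|---|---|---|---|
| 1 | $0.1250+0.2500i$ | 0.0781 | 0.0651 |
| 2 | $0.3125+0.4167i$ | 0.2713 | 0.0962 |
| 3 | $0.5195+0.4922i$ | 0.5122 | 0.0959 |
| 4 | $0.7086+0.4875i$ | 0.7398 | 0.0733 |
| 5 | $0.8543+0.4261i$ | 0.9114 | 0.0402 |
| 6 | $0.9461+0.3364i$ | 1.0083 | |

The last column shows that $x_n=u_n$ for $n\le6$. Hence $|x_n|^2>1.008$ for all $n\ge6$, and $\{x_n\}$ does not converge to the solution.

In general $Z$ is not nonexpansive, and then slow parameters do not help.

**Example 4.2.** Let $\lambda>0$, and let $\{\alpha_n\}\subset(0,1)$ be any null sequence, monotone or not. We construct an admissible $A$ whose iterates stay away from its unique solution. For $0\le\varepsilon\le1$ and $0<h\le1/30$, put
$$F_\varepsilon(x)=(\varepsilon+\min\{|x|,1\})(1+ix),\qquad A=-(h/\lambda)F_\varepsilon.$$
The mapping $F_\varepsilon$ is $4$-Lipschitz, so $\lambda L<1$. For $\varepsilon>0$, the operator $A$ is a positive function times a monotone operator. Hence it is pseudomonotone, and its only zero is $i$. The extragradient mapping is $Z_\varepsilon x=x+hF_\varepsilon(x+hF_\varepsilon(x))$.

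*Step 1: leaving the anchor.* Let
$$V=\{x:|\operatorname{Im}x|\le\operatorname{Re}x\},\qquad W=\{x\in V:\tfrac1{10}\le|x|\le\tfrac15\}.$$
If $|x|\le1/10$, then $|x+hF_\varepsilon(x)|\le1/5$, and direct estimates give
$$Z_\varepsilon x-x\in V,\qquad|Z_\varepsilon x-x|\le\min\{\tfrac1{10},\ \varepsilon+|x|\}.$$
Formula (3.1) uses neither nonexpansiveness nor monotonicity of $\{\alpha_n\}$. It shows that $x_{n+1}$ is a positive combination of $x_n$ and $Z_\varepsilon x_n-x_n$. Also $|x_{n+1}-x_n|\le|Z_\varepsilon x_n-x_n|$, because $x_n=P_{Q_n}(\beta_nx_n)$.

So either $|x_n|<1/10$ for all $n$, or the first iterate $x_\nu$ of modulus at least $1/10$ lies in $W$. In the second case $2^\nu\varepsilon\ge1/10$, since $\varepsilon+|x_n|$ at most doubles at each step up to $\nu$.

*Step 2: the limiting motion.* Solutions of $\dot x=F_0(x)$ that start in $W$ turn counterclockwise on circles about $i$ of radius at least $4/5$. Until they reach the line $\operatorname{Im}x=1$, they satisfy $\operatorname{Re}x\ge1/15$. So their angular speed is at least $1/15$, and $\langle F_0(x),x\rangle\ge1/225$. They reach that line within time $15\pi/2$, at a point with $|x|^2\ge41/25$.

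The mapping $Z_0$ is a consistent one-step method for this Lipschitz equation, so its orbits converge uniformly on bounded time intervals as $h\to0$. We can therefore fix $h$ and $N$ with the following property. For each $x\in W$ there is $k\le N$ such that $|Z_0^kx|\ge6/5$ and, for $0\le j\le k$,
$$|Z_0^jx-i|\ge\tfrac34,\qquad\langle Z_0^{j+1}x-Z_0^jx,Z_0^jx\rangle\ge h/300.$$

*Step 3: the choice of $\varepsilon$.* By uniform continuity, there is $\delta\in(0,1)$ with the following property. If $\varepsilon\le\delta$, $x_\nu\in W$ and $\alpha_n\le\delta$ for $n\ge\nu$, then the next $k$ steps are free, stay at distance at least $1/2$ from $i$, and end with $|x_{\nu+k}|>1$.

Choose $n_0$ with $\alpha_n\le\delta$ for $n\ge n_0$, and then $0<\varepsilon\le\delta$ with $2^{n_0}\varepsilon<1/10$. By Step 1, either all iterates have modulus less than $1/10$, or $\nu>n_0$ and the sequence overshoots. In both cases $\inf_n|x_n-i|>0$.

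## 5. Conclusion

For nonexpansive mappings of a Hilbert space and nonincreasing parameters, projecting Halpern's point onto the hybrid half-space can give a strongly convergent method down to the decay $\alpha_n\sim(3n/2)^{-2/3}$, and at no faster decay. The half-spaces can be guaranteed to contain the solutions only down to $\alpha_n\sim n^{-1/2}$. For pseudomonotone extragradient steps of constant size, no null sequence works for all problems. We have not determined the thresholds for nonmonotone parameter sequences or in other Banach spaces.
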